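# The Strong Phase Transition of Efficient Algorithms for Recovering Block Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of all block sparse signals from a single Gaussian matrix, with undersampling ratio $\delta$, normalized sparsity $\rho$, and a large but fixed block size. We give a stable polynomial-time decoder that succeeds whenever $\rho<\rho^*(\delta)$, where $\rho^*(\delta)=2/(3+\sqrt{9-12\delta})$ for $\delta\le 2/3$ and $\rho^*(\delta)=1/2$ for $\delta\ge2/3$. This improves on group LASSO at every $\delta$, and it attains the information theoretic limit for all $\delta\geq 2/3$. For $\delta<2/3$ we prove a low-degree lower bound that matches the curve exactly.

## 1. Introduction

In compressed sensing (CS) one observes $\mathbf y=A\mathbf x$, where $A$ is an $n\times N$ matrix and $\mathbf x$ has $k$ nonzero entries. When these entries form blocks of size $B$, the standard decoder is group LASSO [3]. A basic question is how much better an efficient algorithm can do.

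Two results answer this for approximate message passing (AMP). Donoho, Johnstone, and Montanari [2] showed that AMP approaches the information theoretic limit as $B\to\infty$. Taeb, Maleki, Studer, and Baraniuk [1] showed that AMP gains nothing over group LASSO when $B$ is fixed and $\delta=n/N\to0$. In both maximin analyses, the least favorable signal is independent of $A$.

We let the adversary see $A$, so that one matrix must serve all signals. Then $n\ge2k$ is necessary. Stojnic, Parvaresh, and Hassibi [4] asked whether this limit can be reached efficiently and robustly with Gaussian measurements. They showed that group LASSO reaches it as $B\to\infty$ and $\delta\to1$. Stojnic [5] analyzed group LASSO at every $\delta$, and for each fixed $\delta<1$ it falls short.

In this paper, we determine the answer for large fixed blocks, with hardness understood in the low-degree sense. The limit $n=2k$ is attainable precisely when $\delta\ge2/3$. As $\delta\to0$, the threshold is $n=3k$, while group LASSO needs $n=4k$. The table lists the thresholds in terms of $\rho=k/n$.

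| $\delta$ | $\to0$ | $1/3$ | $1/2$ | $2/3$ | $0.9$ |
|---|---|---|---|---|---|
| group LASSO, any $B$, at most | 0.250 | 0.275 | 0.293 | 0.317 | 0.380 |
| $\rho^*(\delta)$ | 0.333 | 0.382 | 0.423 | 0.500 | 0.500 |

Several ideas come from earlier work. The decoder uses the energy increment of weak regularity [11], as in the decoders of [13], together with enumeration over a few singular vectors [12] and forward–backward selection [14]. Lemma 4.4 is a two-vector form of Gordon's inequality [15], proved in the style of [16]. The lower bound draws on spectral planting [9] and moment matching [10].

## 2. Background

### 2.1. Notation

The matrix $A$ has i.i.d. $N(0,1/N)$ entries. There are $M=N/B$ blocks, and a signal is *$K$-block sparse* if at most $K=k/B$ of them are nonzero. The ratios $\delta=n/N<1$, $\rho=k/n$, and $\epsilon=\rho\delta$ are held fixed.

We write $\mathbf x_i$ for a block and $A_T$ for the columns in a set $T$ of blocks. A scalar that depends on the block acts as a diagonal matrix. For a symmetric $2\times2$ matrix $X$, $X[g,z]$ is its quadratic form. The positive constants $c,C$ depend only on $\delta$ and $\rho$. Running time counts real arithmetic, with singular value decomposition and scalar root finding as polynomial-time primitives.

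### 2.2. Random matrices

We use the following standard facts.

**(F1)** [17] The singular values of an $m\times m'$ standard Gaussian matrix lie within $\sqrt{m'}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** [18] A function on $SO(N)$ that is $L$-Lipschitz in Frobenius norm deviates from its Haar mean by more than $t$ with probability at most $2e^{-cNt^2/L^2}$.

**(F3)** Let $P$ be a fixed polynomial in a Haar projector $\Pi$ and bounded deterministic matrices. Then $\mathbb E\operatorname{tr}P=N\tau(P)+O(1)$, where $\tau$ is the normalized trace of the model in which $\Pi$ is free from those matrices [19]. If they are disjoint diagonal projectors, and all normalized ranks have positive limits, then $\|P\|$ converges almost surely to its value in the free model [20].

**(F4)** [21] Let $O=(AA^T)^{-1/2}A$, and let $S$ be a projector of rank $k<n$. The spectrum of $OSO^T$ has a limit law $\mathfrak m$. It has an atom at $0$, an atom at $1$ exactly when $\epsilon+\delta>1$, and a positive density on $(a_-,a_+)$, where
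$$a_\pm=\big(\sqrt{\delta(1-\epsilon)}\pm\sqrt{\epsilon(1-\delta)}\big)^2 .$$
Its mean is $\epsilon$ and its variance is $\delta\epsilon(1-\epsilon)$.

### 2.3. Group LASSO and the strong phase transition

The *strong phase transition* (PT) of a decoder is the supremum of the $\rho$ for which, with probability tending to one, it recovers every $K$-block sparse signal. Group LASSO minimizes $\sum_i\|\mathbf x_i\|$ subject to $A\mathbf x=\mathbf y$. For every fixed $B$, its strong PT is at most $1/(2+2\sqrt{1-\delta})$; compare [5].

To see this, suppose that $2\epsilon<\delta<4\epsilon(1-\epsilon)$, so that $a_-<\epsilon$. Fix a support $S$. By (F4), there is a unit vector $\mathbf h\in\ker A$ with $\|\mathbf h_{S^c}\|^2\le\epsilon-c$. By invariance, $\mathbf h_S$ and $\mathbf h_{S^c}$ can be taken to have uniformly random directions. Hence $\sum_{S}\|\mathbf h_i\|>\sum_{S^c}\|\mathbf h_i\|$ with high probability, and group LASSO fails on $\mathbf h_S$.

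## 3. Main results

Define the concave, continuously differentiable function
$$\Psi(\epsilon)=\begin{cases}3\epsilon(1-\epsilon),&\epsilon\le1/3,\\[2pt] 4\epsilon/(1+3\epsilon),&\epsilon\ge1/3.\end{cases}$$

**Theorem 3.1.** *Let $\delta>\Psi(\epsilon)$. There are constants $B_0,M_0$ and a deterministic polynomial-time algorithm with the following property. If $B\ge B_0$ and $M\ge M_0$, then with probability at least $1-e^{-cN}$, simultaneously for all $K$-block sparse $\mathbf x$ and all $\mathbf e\in\mathbb R^n$, the algorithm maps $(A,A\mathbf x+\mathbf e)$ to a list containing a vector $\hat{\mathbf x}$ with*
$$\|\hat{\mathbf x}-\mathbf x\|\le C\|\mathbf e\|.$$
*If also $\rho<1/2$, the list consists of a single vector.*

The two conditions together are equivalent to $\rho<\rho^*(\delta)$. For $\delta>2/3$, list recovery continues beyond the uniqueness limit, up to $\rho=1/(4-3\delta)$.

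Our second result shows that below $\Psi$ a block sparse signal can be hidden. Let $\mathbf y_0=(AA^T)^{1/2}\boldsymbol\omega$, where $\boldsymbol\omega$ is an independent uniform unit vector. Almost surely, $\mathbf y_0$ is not the image of any $K$-block sparse signal.

**Theorem 3.2.** *Let $\epsilon<\delta<\Psi(\epsilon)$, let $B\le N^{1/4}$, and let $N$ be large. There is a random $K$-block sparse $\mathbf x$, depending on $A$, such that*
$$|\mathbb Ef(A,A\mathbf x)-\mathbb Ef(A,\mathbf y_0)|\le N^{-c}\big(\mathbb Ef(A,\mathbf y_0)^2\big)^{1/2}$$
*for every polynomial $f(A,\cdot)$ of degree at most $N^c$ whose coefficients are arbitrary measurable functions of $A$.*

A uniform decoder, even a list decoder, would distinguish these two distributions. In the low-degree framework [6, 7], Theorem 3.1 is therefore sharp at every $\delta$, even when unlimited preprocessing of $A$ is allowed.

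Both theorems are unconditional. However, a low-degree bound is evidence of hardness for all efficient algorithms, not a proof of it; see [8]. Also, the constant in the decoder's running time is very large.

## 4. Proofs of the main results

We begin with Theorem 3.2, which explains where $\Psi$ comes from.

### 4.1. Proof of Theorem 3.2

#### 4.1.1. The least favorable signal

**Lemma 4.1.** *There is a polynomial $h$, nonnegative on $[0,1]$, with $h(0)=0$ and $\int(h-1)t^j\,d\mathfrak m=0$ for $j=0,1,2$.*

*Proof.* As $h$ ranges over polynomials that are nonnegative on $[0,1]$ and vanish at $0$, the vectors $(\int ht^jd\mathfrak m)_{j\le2}$ form a convex cone. Its closure contains $(1,t,t^2)$ for all $t\in T=\operatorname{supp}\mathfrak m\setminus\{0\}$. By separation, it suffices to show that $\int q\,d\mathfrak m>0$ for every nonzero $q$ of degree at most two that is nonnegative on $T$.

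If $\epsilon+\delta\le1$, then $T=[a_-,a_+]$ and $\delta<3\epsilon(1-\epsilon)$. Such a $q$ is a square plus a nonnegative multiple of $(t-a_-)(a_+-t)$. The latter has integral $\delta(3\epsilon(1-\epsilon)-\delta)>0$.

If $\epsilon+\delta>1$, then $\epsilon>1/3$, and $\delta<\Psi(\epsilon)$ gives $t_0=\epsilon(1-\delta)\in(a_-,a_+)$. The law on $\{t_0,1\}$ with mean $\epsilon$ has the same variance as $\mathfrak m$. So $\int q\,d\mathfrak m\le0$ would force a double root at $t_0$ and a root at $1$. ∎

Let $S$ be the projector on a uniformly random set of $K$ blocks. Put $H=h(OSO^T)$, draw $\mathbf v\sim N(0,H)$, and let $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$. Since $h(0)=0$, we have $\hat{\mathbf v}=O\mathbf x$ for some $\mathbf x=S\mathbf x$. This is our signal.

For two projectors $S,S'$ of rank $k$, write
$$\sigma=\frac{S-\epsilon I}{\sqrt{\epsilon(1-\epsilon)}},\qquad \chi=\frac{\operatorname{tr}\sigma\sigma'}N,\qquad D=H-I .$$
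We claim that for $j\ge 1$,
$$\big(\mathbb E_A|\operatorname{tr}D|^j\big)^{1/j}\le Cj,\qquad \big(\mathbb E_A|\operatorname{tr}DD'|^j\big)^{1/j}\le C(N|\chi|^3+j).\tag{1}$$
By (F2) and (F3), it suffices to compute the means in the free model, with $\Pi=O^TO$. The first mean is zero. For the second, expand $O^TDO$ in alternating words in $\sigma$ and $\Pi-\delta$. These words are orthogonal. Compressing a word with at most two letters $\sigma$ by $\Pi$ gives a quadratic in $\Pi S\Pi$, so by Lemma 4.1 such words do not occur. By freeness, a word with $d$ letters $\sigma$ correlates only with the same word in $\sigma'$, and the correlation is $\chi^d$. This proves (1).

#### 4.1.2. Equivariant polynomials

**Lemma 4.2.** *Let $V$ be an $O(N)$-equivariant polynomial map of degree at most $N^{1/25}$ from rank-$k$ projectors to a Hilbert space carrying an orthogonal action. Put $\bar\chi=\max(|\chi|,N^{-2/5})$. There are $w_d\ge0$ such that, for all $S,S'$,*
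$$\langle V(S),V(S')\rangle=\sum_{d\le\deg V} w_d\,(\chi^d+\theta_d\bar\chi^d)\quad\text{with }|\theta_d|\le\tfrac12 .$$
*Moreover, $w_d=0$ if there is no nonzero equivariant linear map from $(\mathbb R^N)^{\otimes2d}$ to that space.*

*Proof.* We use the first fundamental theorem [22]: invariant tensors of an orthogonal group are spanned by pairings.

Contractions of $\sigma^{\otimes d}$ have lower degree, because $\operatorname{tr}\sigma=0$ and $\sigma^2$ is affine in $\sigma$. Thus $V=\sum_d\mathcal L_dT_d$, where $T_d$ is the traceless part of $\sigma^{\otimes d}$ and $\mathcal L_d$ is an equivariant linear map on traceless tensors. The summands have orthogonal ranges, since an equivariant map that lowers the order must contract two indices. So $\langle V(S),V(S')\rangle$ is the sum over $d$ of $\langle T(S),T(S')\rangle$, where $T=(\mathcal L_d^*\mathcal L_d)^{1/2}T_d$. Set $w_d=\|T\|^2$.

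The tensor $T(S)$ is traceless and invariant under $O(k)\times O(N-k)$. Hence $T(S)=\sum_Pc_PE_P(S)$. Here $P$ is a pairing whose pairs are labelled $I/\sqrt N$ or $\sigma/\sqrt N$, and $E_P$ is the corresponding tensor product.

The inner product $\langle E_P(S),E_{P'}(S')\rangle$ factors over the cycles of $P\cup P'$. A cycle using $j\ge2$ pairs from each contributes at most $(C/N)^{j-1}$ in absolute value. Given $P$ and the labels of the common pairs, at most $(2d)^{2i}$ choices of $P'$ have $\sum(j-1)=i$. It follows that the Gram matrix of the $E_P(S)$ is $I+o(1)$ in operator norm.

Since $T(S')$ is traceless, only those $P$ with all labels $\sigma$ contribute to $\langle T(S),T(S')\rangle$. For these, a common pair contributes $\chi$ or $0$, and an entry with $i\ge1$ is at most $\bar\chi^d(CN^{-1/5})^i$. Therefore
$$\langle T(S),T(S')\rangle=\chi^d\sum_{P\text{ all }\sigma}c_P^2+o(\bar\chi^d)\,w_d .$$
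Taking $S'=S$ shows that the sum equals $(1+o(1))w_d$. ∎

#### 4.1.3. The low-degree bound

Let $V_\ell(S)$ be the vector of conditional means $\mathbb E[Y(\hat{\mathbf v})\mid O,S]$, where $Y$ runs over an orthonormal basis of spherical harmonics of degree $2\ell$. We view it as an $O(n)$-equivariant $L^2$ function of $O$. Odd harmonics have mean zero. By Cauchy–Schwarz, it suffices to prove
$$\|\mathbb E_SV_\ell(S)\|^2\le CN^{-\ell/70},\qquad1\le\ell\le N^c.\tag{2}$$

*Step 1: polynomial approximation.* Put $t=\|\mathbf v\|^2/n$, and extend $Y$ homogeneously, so that $Y(\hat{\mathbf v})=Y(\mathbf v/\sqrt n)\,t^{-\ell}$. Replace $t^{-\ell}$ by its Taylor polynomial $\Theta$ at $1$ of degree $6\ell-1$. This gives an equivariant polynomial $\tilde V_\ell$ of degree at most $C\ell$ in $S$.

The polynomial $1-t^\ell\Theta$ involves only the powers $(t-1)^j$ with $6\ell\le j<7\ell$, and its coefficients are at most $C^\ell$. Also $\sum_YY^2\le n^{2\ell}$ on the sphere, and $\|t-1\|_{L^j}\le Cj/\sqrt n$ by (1). Hence $\|V_\ell-\tilde V_\ell\|\le N^{-\ell}$.

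Tensors of order less than $2\ell$ contain no $O(n)$-harmonic of degree $2\ell$. So Lemma 4.2 applies to $\tilde V_\ell$, with $w_d=0$ for $d<\ell$.

*Step 2: bounding the weights.* In this step only, let $S,S'$ be independent uniform sets of $k$ coordinates that contain a fixed set of size $\lfloor N^{2/3}\rfloor$. By Hoeffding's inequality, $cN^{-1/3}\le\chi\le CN^{-1/3}$ except with probability $e^{-cN^{1/3}}$.

Use the identity $\|\mathbf v\|^{-2\ell}=\Gamma(\ell)^{-1}\int_0^\infty s^{\ell-1}e^{-s\|\mathbf v\|^2}ds$ and Wick's formula. Harmonic projection kills any tensor with a factor $I$. So $V_\ell$ is the image, under a fixed linear contraction, of
$$(2n)^\ell\int_0^\infty s^{\ell-1}\det(I+2sH)^{-1/2}D_s^{\otimes\ell}\,ds,\qquad D_s=H(I+2sH)^{-1}-I.$$
Except with probability $e^{-cN}$ we have $\operatorname{tr}H\ge n/2$, and then the determinant factor is at most $(1+s/2)^{-cn}$. The exceptional event is negligible, since $V_\ell$ is pointwise at most $n^\ell$. Furthermore,
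$$|\operatorname{tr}D_sD'_{s'}|\le|\operatorname{tr}DD'|+Cn(s+s').$$
Integrating and using (1) gives $\|\mathbb E_SV_\ell\|^2\le(C\ell)^{C\ell}$. Step 1 and Lemma 4.2 now yield $w_d\le(C\ell)^{C\ell}N^{d/3}$.

*Step 3: block supports.* For independent sets of $K$ blocks, $\chi$ is centered and subgaussian with variance parameter $C/M\le CN^{-3/4}$. Thus $\mathbb E\bar\chi^d\le N^{-0.35d}$, and
$$\|\mathbb E_S\tilde V_\ell\|^2\le(C\ell)^{C\ell}\sum_{d\ge\ell}N^{-d/60}.$$
This gives (2). ∎

### 4.2. Proof of Theorem 3.1

The decoder maintains a guess $p_i\in[0,1]$ for the indicator $s_i$ that block $i$ is active. We show that until $\mathbf x$ is found, $\mathbf s-\mathbf p$ correlates with one of boundedly many computable vectors. The difficulty is to obtain the exact threshold for every nonconstant $\mathbf p$. The following deterministic lemma, proved in Section 4.3, achieves this. Put $\eta=\delta-\Psi(\epsilon)$.

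**Lemma 4.3.** *Let $(p_i)_{i\in I}$ have average $\bar p$. Suppose that $\Psi(\bar p)+\eta\le\delta$ and*
$$\Psi(\bar p)+\Psi'(\bar p)(p_i-\bar p)<1\quad\text{for all }i\in I.\tag{3}$$
*Then one can compute*

- *a number $\delta_1\in[\bar p+c,\Psi(\bar p)+\eta]$, a number $\nu$, and linear forms $Y,Z$ on $\mathbb R^2$;*
- *for each block, numbers $\beta,\gamma,\omega\ge c$ and $\zeta$;*
- *for each block and each $s\in\{0,1\}$, numbers $m_s,d_s$ and a $2\times2$ matrix $X_s\succeq cI$,*

*all bounded by $C$, such that:*

**(a)** *$\operatorname{avg}\gamma/(1+\gamma)=\delta_1$.*

**(b)** *$\operatorname{avg}\big[(1-p)X_0^{-1}+pX_1^{-1}\big]\preceq\operatorname{diag}(\delta_1,1-\delta_1)$.*

**(c)** *In each block, $(1-p)d_0+pd_1\le-c$.*

**(d)** *Let $a,\phi,g\in\mathbb R$, with $g=\omega a$ if $s=0$. Put $w=(s-p)\zeta a$, $y=Y(\beta a,w+\phi)$, and $z=Z(\beta a,w+\phi)$. Then*
$$X_s[g,z]-g^2-z^2+2gy\le\nu(\gamma\phi^2-w^2)+m_sa\phi+d_sa^2 .$$

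#### 4.2.1. Two properties of Gaussian matrices

In the next two lemmas, $\Phi$ is a Gaussian matrix with $N'\in[\eta N,N]$ columns and $\lfloor\delta_1N'\rfloor$ rows. The number $\kappa>0$ is fixed, $N$ is large, and the constants in the probability bounds may depend on $\kappa$.

**Lemma 4.4.** *Let $X^{(j)}$, $j\le N'$, be fixed matrices with $cI\preceq X^{(j)}\preceq CI$ and $\operatorname{avg}(X^{(j)})^{-1}\preceq\operatorname{diag}(\delta_1,1-\delta_1)+\kappa I$. With probability $1-e^{-cN}$, all $\mathbf g\in\ker\Phi$ and $\mathbf z\perp\ker\Phi$ satisfy*
$$\sum_jX^{(j)}[g_j,z_j]\ge(1-C\kappa)(\|\mathbf g\|^2+\|\mathbf z\|^2).$$

*Proof.* Increase the inverses, changing their average by $O(\kappa)$, so that they take values in a fixed finite set and each value used occurs with frequency bounded below. The claim then concerns the least eigenvalue of a polynomial in diagonal projectors and the projector $\Pi$ on the row space of $\Phi$. By (F3) along subsequences, followed by (F2), it suffices to prove it in the free model.

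On the free product Hilbert space, let $E$ project on the words that do not begin with a centered diagonal letter. Then $EDE=\tau(D)E$ for diagonal $D$, and $(1-E)\Pi(1-E)=\delta_1(1-E)$. If $\Pi g=0$, then
$$\|(1-E)g\|^2=\langle g,(1-\Pi)(1-E)g\rangle\le\sqrt{1-\delta_1}\,\|g\|\,\|(1-E)g\| .$$
Thus $\|Eg\|^2\ge\delta_1\|g\|^2$. Likewise, $\|Ez\|^2\ge(1-\delta_1)\|z\|^2$ if $\Pi z=z$.

Let $\xi=(g,z)$ and $\bar N=\tau(X^{-1})$. In the inequality $\langle\xi,X\xi\rangle\ge2\langle\xi,e\rangle-\langle e,X^{-1}e\rangle$, take $e=\bar N^{-1}E\xi$. This gives $\langle\xi,X\xi\rangle\ge\langle E\xi,\bar N^{-1}E\xi\rangle$, and the claim follows. ∎

**Lemma 4.5.** *Let $\gamma$ be as in Lemma 4.3. Put $G=\Phi^T(\Phi\gamma\Phi^T)^{-1}\Phi$ and $\mathcal R=G(1+\gamma)-I$. There is $r=r(\kappa)$ such that, if $B\ge r$, the following holds with probability $1-e^{-cN}$. For all unit vectors $\mathbf n_i\in\mathbb R^B$, the matrix $(\mathbf n_i^T\mathcal R_{ij}\mathbf n_j)_{ij}$ has fewer than $r$ singular values above $\kappa$.*

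*Proof.* The matrix $G=(\Pi\gamma\Pi)^\dagger$ is bounded, and it is Lipschitz in $\Pi$. By sign symmetry, $\mathbb EG$ is diagonal. The Sherman–Morrison formula and concentration of quadratic forms give $G_{jj}=m/(1+\gamma_jm)+o(1)$ in probability, with a common $m$. Since $\operatorname{tr}\gamma G$ equals the number of rows, (a) forces $m\to1$. Hence $\|\mathbb E\mathcal R\|\to0$.

Fix $W,W'$ with $r$ orthonormal columns. The function $\operatorname{tr}W^T\mathcal RW'$ is $C\sqrt r$-Lipschitz. By (F2), it exceeds $\kappa r/2$ with probability at most $2e^{-c\kappa^2rN}$.

A violation of the lemma gives $W=\operatorname{diag}(\mathbf n_i)V$ and $W'=\operatorname{diag}(\mathbf n_i)V'$ for which this trace exceeds $\kappa r$. Such pairs have a $c\kappa$-net in operator norm of size $(C/\kappa)^{N+2rM}\le(C/\kappa)^{3N}$. Take $r$ large. ∎

#### 4.2.2. The decoder

We choose constants in this order: $\kappa$ small, $r=r(\kappa)$, $\Lambda$ large, $t$ small, $L=\lceil4/t^2\rceil$, and finally $B_0,M_0$ large.

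The decoder explores a tree of depth $\lceil2/t^2\rceil+1$ with root $\mathbf p=0$. Its nodes lie in $\mathcal K=\{\mathbf p\in[0,1]^M:\sum p_i\le K\}$ and have coordinates in $L^{-1}\mathbb Z$. At each node it performs four steps.

**1. Elimination.** Start with all blocks in $I$. While some $i\in I$ violates (3), move it to a set $U$ and recompute $\bar p$. With $N'=B|I|$, concavity of $\Psi$ shows that each move preserves
$$n-B|U|\ge N'\Psi(\bar p)+\eta N .$$
The left side is at most $\delta N'$, so $N'\ge\eta N$ and Lemma 4.3 applies. Project the equations on $\operatorname{range}(A_U)^\perp$ and keep $\lfloor\delta_1N'\rfloor$ of them. This gives $\mathbf y'=\Phi\mathbf x_I+\mathbf e'$ with $\|\mathbf e'\|\le\|\mathbf e\|$. For fixed $\mathbf p$, the matrix $\Phi$ is Gaussian.

**2. Selection.** Put $\Omega=\Phi(\omega/\beta)\Phi^T$. For $J\subset I$, let $\boldsymbol\xi$ minimize $(\mathbf y'-\Phi\boldsymbol\xi)^T\Omega^{-1}(\mathbf y'-\Phi\boldsymbol\xi)$ among vectors supported on $J$, and call the minimum $E(J)$.

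Start from $J=\emptyset$. If deleting some block multiplies $E$ by at most $e^{\Lambda/M}$, delete it. Otherwise, add a block that multiplies $E$ by at most $e^{-3\Lambda/M}$. Stop when neither move exists, when $E=0$, or after $M^3$ moves.

For every visited $J$, add to the list the vector with $\hat{\mathbf x}_I=\boldsymbol\xi$ and $\hat{\mathbf x}_U=A_U^\dagger(\mathbf y-A_I\boldsymbol\xi)$.

**3. Tests.** For the final $J$, put $\mathbf a=\beta^{-1}\Phi^T\Omega^{-1}(\mathbf y'-\Phi\boldsymbol\xi)$. Then $\mathbf a$ vanishes on $J$, and $\mathbf y'=\Phi(\boldsymbol\xi+\omega\mathbf a)$. Let $H$ be the matrix of Lemma 4.5 for unit vectors with $\mathbf a_i=\|\mathbf a_i\|\mathbf n_i$. The *tests* are the following vectors indexed by $I$:

- the all-ones vector, and the three entries of $X_1^{-1}-X_0^{-1}$;
- the vector $(d_1-d_0)\|\mathbf a_i\|^2$;
- the vectors $\zeta\|\mathbf a_i\|v_i$, where $\mathbf v$ ranges over the top $r$ right singular vectors of $H$.

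**4. Branching.** For each nonzero test $\mathbf f$, create two children. They are obtained by projecting $\mathbf p\pm t\sqrt M\,\mathbf f/\|\mathbf f\|$ on $\mathcal K$ and rounding down.

The tree has constant size, so the running time is polynomial.

#### 4.2.3. Correctness

There are at most $(2L+2)^M$ pairs consisting of a grid point $\mathbf p$ and a set $T$ of blocks. For large $B_0$, a union bound lets us assume the following for all of them.

- The conclusion of Lemma 4.5 holds.
- The conclusion of Lemma 4.4 holds with $X_1$ on $T$ and $X_0$ off $T$, whenever its hypothesis does.
- By (F1), $\|A\|\le3$, and $A_U$ and $\Phi^T$ have least singular value at least $c$. So does $\Phi_T$ when $|T|\le(\bar p+c)|I|$.

In particular, $cI\preceq\Omega\preceq CI$. The rest of the argument is deterministic.

Let $\mathbf s$ be the indicator of the support $S$ of $\mathbf x$. If a test satisfies $|\langle\mathbf s-\mathbf p,\mathbf f\rangle|>t\sqrt M\|\mathbf f\|$, then one child reduces $\|\mathbf s-\mathbf p\|^2$ by at least $t^2M-2M/L\ge t^2M/2$. Hence at some node
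$$|\langle\mathbf s-\mathbf p,\mathbf f\rangle|\le t\sqrt M\|\mathbf f\|\quad\text{for every test }\mathbf f.\tag{4}$$
We work at this node. Suppose, for a contradiction, that every listed vector has error greater than $C_*\|\mathbf e\|$, where $C_*$ is a large constant.

*The selection step ends with a flat residual.* We claim that $|J\setminus S|\le CM/\Lambda+1$ throughout. While this holds, the all-ones test shows that $\Phi$ is bounded below on vectors supported on $(S\cap I)\cup J$. So the listed vector has error at most $C(\sqrt{E}+\|\mathbf e\|)$. Our supposition then gives $E>0$ and $\|\mathbf e\|\le C\sqrt E/C_*$. Consequently,
$$\|\mathbf x_I-\boldsymbol\xi\|^2\le CE,\qquad c\|\mathbf x_{I\setminus J}\|^2\le E\le C\|\mathbf x_{I\setminus J}\|^2.\tag{5}$$
If no deletion is possible, then $\|\boldsymbol\xi_i\|^2\ge c\Lambda E/M$ for all $i\in J$. By (5), this gives $|J\setminus S|\le CM/\Lambda$. Additions occur only from such sets, which proves the claim.

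By (5), $E$ always lies in $[c\|\mathbf x_i\|^2,CM\|\mathbf x_i\|^2]$ for some $i$. So $\log E+2\Lambda|J|/M$ stays in a union of $M$ intervals of length $O(\log M)$. It drops by at least $\Lambda/M$ per move, so the cap of $M^3$ moves is not reached. At the end no addition is possible. Rescaling so that $\|\mathbf a\|=1$, we obtain
$$c\le E\le C,\qquad \|\mathbf a_i\|^2\le C\Lambda/M\quad\text{for all }i.\tag{6}$$

*The contradiction.* Define
$$\mathbf g=\boldsymbol\xi+\omega\mathbf a-\mathbf x_I,\qquad\mathbf w=(s-p)\zeta\mathbf a,\qquad\boldsymbol\phi=\mathcal R\mathbf w .$$
Both $\beta\mathbf a$ and $\mathbf w+\boldsymbol\phi$ lie in the row space of $\Phi$. The vector $\mathbf g$ has bounded norm and lies within $C/C_*$ of $\ker\Phi$. It equals $\omega\mathbf a$ outside $S\cup J$.

Apply (d) in every coordinate, with $s$ replaced by the indicator of $S\cup J$, and sum. This replacement does not change $\mathbf w$, because $\mathbf a$ vanishes on $J$.

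By (b), (4), and the bound on $|J\setminus S|$, the hypothesis of Lemma 4.4 holds. The kernel and the row space are orthogonal, so the summed left side is at least $-C\kappa-C/C_*$.

On the right side, the identity $G\gamma G=G$ gives
$$\langle\boldsymbol\phi,\gamma\boldsymbol\phi\rangle-\|\mathbf w\|^2=\langle(1-\gamma)\mathbf w,\boldsymbol\phi\rangle .$$
So the first two terms of (d) sum to at most $C\sum_i|\langle\mathbf a_i,\boldsymbol\phi_i\rangle|\le C\|H\mathbf q\|$, where $q_i=(s_i-p_i)\zeta\|\mathbf a_i\|$. Lemma 4.5, (4), and (6) give
$$\|H\mathbf q\|\le C\kappa+Ct\sqrt{r\Lambda}.$$
The last term of (d) sums to at most $-c+Ct\Lambda$, by (c), (4), and (6). Altogether,
$$c\le C\big(\kappa+t\sqrt{r\Lambda}+t\Lambda+1/C_*\big),$$
where $c$ and $C$ do not depend on the chosen constants. This is a contradiction.

Finally, let $\rho<1/2$. By (F1) and a union bound, $A$ is bounded below on $2K$-block sparse vectors. Truncate each listed vector to its $K$ largest blocks, which at most doubles its error. Then return the one with the smallest residual. ∎

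### 4.3. Proof of Lemma 4.3

Condition (3) implies $p_i\le1-c$. Throughout, $\vartheta>0$ is a sufficiently small constant. We distinguish three ranges of $\bar p$.

#### 4.3.1. The range $4\bar p/(1+3\bar p)\le\Psi(\bar p)+\eta/2$

This range contains $[1/3,1)$ and neighborhoods of $0$ and $1/3$. Put $\epsilon_0=\bar p+\eta/8$ and $\delta_1=4\epsilon_0/(1+3\epsilon_0)$. Take $Y(x_1,x_2)=x_2-x_1$, $Z=0$, $\zeta=1$, and
$$\gamma=\frac{\delta_1}{1-\delta_1},\qquad\nu=\frac{\gamma+2}\gamma,\qquad\beta=\frac{(1-p)(\gamma+1)}\gamma,\qquad\omega=\nu(p+\vartheta).$$
Let $X_s=\operatorname{diag}\big(x^{(s)},(1-\delta_1)^{-1}\big)$, where
$$x^{(1)}=1-\frac1{\gamma+2},\qquad x^{(0)}=1+\frac{\gamma+1-p}{\gamma\omega}.$$
For $s=1$, the left side of (d) is at most $(\gamma+2)y^2$. For $s=0$, it equals $(x^{(0)}-1)\omega^2a^2+2\omega ay$. Expanding gives (d), with
$$(1-p)d_0+pd_1=-\vartheta\nu(1-p)(\gamma+1-p)/\gamma .$$
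At $\vartheta=0$,
$$\frac{1-p}{x^{(0)}}+\frac p{x^{(1)}}=\frac{2(\gamma+2)}{\gamma+1}\cdot\frac p{1+p}.$$
This function is increasing and concave, and it equals $\delta_1$ at $p=\epsilon_0>\bar p$. Jensen's inequality gives (b) for small $\vartheta$.

#### 4.3.2. A common construction for the other ranges

Now $\bar p$ lies in a compact subset of $(0,1/3)$. Given $\epsilon_0$ near $\bar p$, put
$$v=1-3\epsilon_0,\quad\bar v=1-v,\quad b=\frac1{2+v},\quad W=1+v+v^2,\quad\delta_0=\Psi(\epsilon_0)=1-\frac W3 .$$
Take $\nu=4(1-\delta_0)$. With $f_0=(2+4v+4v^2)/3$, define the indefinite form
$$F(x)=f_0x_1^2-\tfrac43(1+2v)x_1x_2-(2-4\delta_0)x_2^2 .$$
Since $F(1,-b)>0$, we can write $F=Y^2-Z^2$. Here $Z$ is a positive multiple of $bx_1+x_2$, and $Y$ is a positive multiple of $3x_2-(3+4v+2v^2)x_1$.

Let $\mathbf f=(0,1)$ and $\mathbf u_\pm=(1,\pm1)$, and write $\mathbf u^2$ for $\mathbf u\mathbf u^T$. Inverting $F$ gives
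$$R_*:=-(1-\delta_0)F^{-1}=\tfrac12\mathbf f^2+\frac{\bar v}{8v}\mathbf u_+^2-\frac1{8(1-b)}\mathbf u_-^2 .$$
Given $\gamma$, put $h=\nu\gamma+2-4\delta_0$. Completing the square gives
$$D(x):=\nu\gamma(bx_1+x_2)^2-F(x)=h(x_2-\mu x_1)^2-Qx_1^2,$$
$$\mu=-b-\frac{2(1-b)}h,\qquad Q=\tfrac43(1-b)(3+2v+v^2)+(1-b)^2\Big(\frac4h-2\Big).$$
Also $D=qZ^2-Y^2$ for some $q>1$. Let $\mathbf u=(1,\mu)$, and let $\mathbf e_Y,\mathbf e_Z$ be the basis dual to $Y,Z$.

In each block we will choose $h,\lambda,\varkappa>0$ and a vector $\mathbf r$ with $\omega:=Y(\mathbf r)>0$. We identify $(g,z)$ with $g\mathbf e_Y+z\mathbf e_Z$ and define
$$X_1^{-1}=\mathbf e_Y^2+\frac{\mathbf f^2}h+\frac{\mathbf u_+^2}\lambda,\qquad X_0^{-1}=\frac{\mathbf e_Z^2}q+\frac{\mathbf r^2}\varkappa=\mathbf e_Y^2+\frac{\mathbf f^2}h-\frac{\mathbf u^2}Q+\frac{\mathbf r^2}\varkappa .$$
The last equality compares the two expressions for $D^{-1}$. Since $\operatorname{diag}(\delta_1,1-\delta_1)=\mathbf e_Y^2-(1-\delta_1)F^{-1}$, condition (b) becomes
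$$\operatorname{avg}R\preceq\frac{1-\delta_1}{1-\delta_0}R_*,\qquad R:=\frac{\mathbf f^2}h+\frac p\lambda\mathbf u_+^2+(1-p)\Big(\frac{\mathbf r^2}\varkappa-\frac{\mathbf u^2}Q\Big).\tag{7}$$

Recall that if $X^{-1}=\sum\mathbf v_j^2/c_j$ with $c_j>0$, then $X[\sum t_j\mathbf v_j]\le\sum c_jt_j^2$. Put $x=(\beta a,w+\phi)$, so that $(g,z)$ is identified with $x+(g-y)\mathbf e_Y$. It follows that
$$X_1[g,z]\le(g-y)^2+h(x_2-x_1)^2+\lambda x_1^2 .$$
When $g=\omega a$, we similarly get
$$X_0[g,z]=\varkappa a^2+qZ(x-a\mathbf r)^2=(g-y)^2+\varkappa a^2+D(x-a\mathbf r).$$
The left side of (d) equals $X_s[g,z]-(g-y)^2+F(x)$. Hence (d) holds, and $(1-p)d_0+pd_1$ equals
$$\mathcal L=f_0\beta^2+2p(1-p)\zeta^2+p\big[\lambda\beta^2+h(\beta-(1-p)\zeta)^2\big]+(1-p)\big[\varkappa+D\big((\beta,-p\zeta)-\mathbf r\big)\big].\tag{8}$$
It remains to arrange (a), (7), and $\mathcal L\le-c$.

#### 4.3.3. The range $\bar p\ge1/6$

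Take $\epsilon_0=\bar p+\vartheta$, so that $0<v<1/2$. Let $\delta_1=\delta_0$ and $\gamma=\delta_0/(1-\delta_0)$. Then (a) holds, $h=2$, and $\mathbf u=\mathbf u_-$. Put $\Delta=p-\epsilon_0$ and
$$\lambda_0=\frac{8v}3,\quad\Lambda_0=\frac{8(1+v)}3,\quad s_0=\frac{1-v^2}{3+2v+v^2},\quad a_0=\frac{3+2v+8v^2\bar v}{6(1+v)} .$$
Note that $Q=\Lambda_0/(1+s_0)$. With $\alpha=s_0(1-p)+a_0\Delta$, choose
$$\beta=1-p,\quad\zeta=1-\epsilon_0,\quad\lambda=\lambda_0(1+4v\Delta),\quad\mathbf r=-\alpha\mathbf u_--\tfrac23\Delta\mathbf u_+,\quad\varkappa=\Lambda_0(1-p)\alpha .$$

*Positivity.* We have
$$a_0-\frac12=\frac{v(8v\bar v-1)}{6(1+v)}\in\Big[-\frac1{96},\frac1{18}\Big],\qquad\frac{s_0}{\epsilon_0}=1+\frac{v\bar v}{3+2v+v^2}\in\Big[1,\frac{17}{16}\Big].$$
Thus $\alpha\ge\frac49\epsilon_0$ and $\alpha\ge0.48\Delta$. Since $|Y(\mathbf u_+)|\le-\frac12Y(\mathbf u_-)$, this gives $\omega\ge c$.

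*The bound (7).* We have
$$s_0\big(1+4v(1-\epsilon_0)\big)\le\tfrac{17}{144}(3+5v-4v^2-4v^3)<0.486<a_0,$$
so $\alpha/(1+4v\Delta)$ increases with $p$. The coefficient of $\mathbf u_+^2$ in $R-\mathbf f^2/2$, in the basis $(\mathbf u_-,\mathbf u_+)$, is
$$\frac p\lambda+\frac{4\Delta^2}{9\Lambda_0\alpha}=\frac{\epsilon_0+(1-4v\epsilon_0)\Delta}{\lambda_0}-\frac{\Delta^2}\alpha\Big[\frac{3(1-4v\epsilon_0)\alpha}{2(1+4v\Delta)}-\frac1{6(1+v)}\Big].$$
The bracket is smallest at $p=0$. There it is at least $\frac23\epsilon_0-\frac1{6(1+v)}\ge0$. The other coefficients are affine in $p$. Therefore $R\preceq R_*+\Delta R'$, where in the same basis
$$R'=\begin{pmatrix}(1+a_0)/\Lambda_0&2/(3\Lambda_0)\\2/(3\Lambda_0)&(1-4v\epsilon_0)/\lambda_0\end{pmatrix}\succ0 .$$
Since $\operatorname{avg}\Delta=-\vartheta$, condition (7) holds with slack $c\vartheta I$.

*The bound on $\mathcal L$.* By (8),
$$\frac{\mathcal L}{1-p}=(1-p)\big[f_0+p(\lambda+2\epsilon_0^2)+\Lambda_0\alpha\big]+2\zeta^2p+2\big(1-p-\zeta p+\tfrac43\Delta\big)^2-Q\big(1-p+\alpha+\tfrac23\Delta\big)^2 .$$
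Expanding this cubic in $p$ around $\epsilon_0$ shows that it equals
$$\Delta^2\Big[-\lambda_0-2\epsilon_0^2-\Lambda_0(a_0-s_0)+\tfrac29(1+v)^2-Q\big(a_0-s_0-\tfrac13\big)^2+4v\lambda_0(1-\epsilon_0-p)\Big].$$
Drop the $Q$ term, and use $p\ge0$ and $s_0\le\frac{17}{16}\epsilon_0$. Nine times the bracket is then at most
$$-3.5-24v+23.5v^2+64v^3 .$$
This function is convex, and it is negative at $v=0$ and at $v=1/2$. Hence $\mathcal L\le0$.

Finally, multiply $\varkappa$ by $1-c\vartheta$. The slack preserves (7), and now $\mathcal L\le-c\vartheta$.

#### 4.3.4. The range $\bar p<1/6$

Take $\epsilon_0=\bar p$, so that $1/2<v<1$. Put $\tau=3(p-\epsilon_0)$. By (3), $-\bar v\le\tau<W/(1+2v)$.

*Choice of parameters.* There is $\theta\in[1,1+v\bar v/4]$ such that
$$e:=\frac12+\frac{(\theta-1)(3+5v-v^2)}{2v\bar v}=\frac{v(3+v)\theta^2}{2+v-\theta\bar v}.\tag{9}$$
Indeed, the middle expression is the smaller one at $\theta=1$. It is the larger one at the other endpoint, because
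$$(7+5v-v^2)\Big(1+2v-\frac{\bar v}{16}\Big)-8v(3+v)(1+0.52v\bar v)\ge1-\bar v(13.7v^2-5.3)>0 .$$

Put $\xi=e/\theta-b$, which is nonnegative. Let $t=\theta\tau+\vartheta$ and $\delta_1=\delta_0+(1-\delta_0)\vartheta$. Define $\gamma$ by $\gamma/(1+\gamma)=\delta_0+(1-\delta_0)t$. This lies in $[c,1-c]$ because $\theta W\le1+2v-c$. Then (a) holds and $h=2(1+t)/(1-t)$. Choose
$$\beta=1,\qquad\zeta=1+bt,\qquad\lambda=\frac{8v(1+b\theta\tau)}{3(1-\xi\theta\tau)},\qquad\mathbf r=-\alpha\mathbf u,\qquad\varkappa=\alpha\Lambda_1,$$
where
$$\Lambda_1=\frac{1-p}{j(t)},\qquad j(t)=\frac{1-t^2}{8(1-b)(1+bt)},\qquad\alpha=\frac{\Lambda_1}Q-1 .$$
Substitution in (7) and (8) gives $R=\mathbf f^2/h+(p/\lambda)\mathbf u_+^2-j(t)\mathbf u^2$ and
$$\mathcal L=f_0+p\lambda+\frac{2(1+t)-8(1-p)\big(1-b(1-p)\big)\zeta}{1-t}+\frac{4p(1-p)\zeta^2}{1+t}.\tag{10}$$
We first take $\vartheta=0$.

*The bound (7).* In the basis $(\mathbf u_+,\mathbf f)$, every entry of $R$ except the first is $1-t$ times that of $R_*$. The first entry is $p/\lambda-j(t)$. By (9), the poles of its two terms at $t=-1/b$ cancel, so it is affine in $t$. Thus (7) holds with equality.

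*Positivity.* Evaluate this affine function at $t=1$, both directly and from its value and slope at $0$. Using (9), we find
$$(1+\theta\bar v)(1-\xi)=\tfrac32(1+b)\Big(\bar v-\frac{(\theta-1)W}v\Big)\ge\frac{\bar v}2\big(1+(2+v)\bar v\big).$$
Hence $\xi\le1-\bar v/2$, and $\lambda>0$.

Next, $\Lambda_1-Q$ is a positive multiple of
$$2(2+v-\tau)(1+bt)-(3+2v+v^2)(1-t^2)+3(1-b)t(1-t),$$
which is at least
$$1-v^2+2(t-\tau)+3(1-b)t+(2v+v^2+b)t^2 .$$
This bound increases with $\tau$. At $\tau=-\bar v$ it is at least $\bar v^2(v+v^2+2b-1)>0$. So $\alpha\ge c$. Since $Y(\mathbf u)<0$, also $\omega\ge c$.

*The bound on $\mathcal L$.* By (9) and (10), $(1-t)\mathcal L$ and its $\tau$-derivative vanish at $\tau=0$. Put
$$\varphi=\frac{(1+bt)^2(1-t)}{1+t},\qquad T_0=\theta\bar v(2+v),\qquad T_1=1+2v .$$
Subtracting from each term of $(1-t)\mathcal L$ its tangent at $\tau=0$ gives
$$\begin{aligned}\frac{9(1-t)\mathcal L}{4\theta\tau^2}={}&2v\Big[b+\xi-1-\frac{(\theta\bar v+t)(1-\xi)(b+\xi)}{1-\xi t}\Big]+2b\Big(1+\frac{1+bt}\theta\Big)\\&-\frac\varphi\theta-2(1-b)T_1+\Big(\frac{2(1-b)^2}{1+t}-b^2\Big)(T_0+T_1t).\end{aligned}$$
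The first bracket is at most $b-\bar v/2$. For $t\ge0$, it is at most $b+\xi-1-(\bar v+t)(1-\xi)(b+\xi)$. By convexity in $\xi\in[-b,1-\bar v/2]$, this is at most $b-\frac{\bar v}2(1+\bar v+t)$.

Since $T_0\le T_1$, we have $2(T_0+T_1t)/(1+t)\le T_0+T_1$. We also use $2vb+4b=2$, $v\bar v(\theta-1)\le1/64$, and $2b^2\le0.32$. Together these give
$$\frac{9(1-t)\mathcal L}{4\theta\tau^2}\le0.336-(2v-1)(1-b^2+b^2t)-\frac\varphi\theta-v\bar v(\bar v+t)\mathbf 1_{t\ge0}.$$
For $t<0$ we have $\varphi\ge1$, so the right side is below $-0.6$. For $t\in[0,1]$ we have $\varphi/\theta\ge\frac8{17}(1-t)$, which gives a bound affine in $t$. That bound is below $-0.13$ at $t=0$. At $t=1$ it equals $0.336-1+\bar v+\bar v^3\le-0.039$. Hence $\mathcal L\le-c\tau^2$.

*Making the inequality strict.* Now let $\vartheta>0$. At $\tau=t=0$, with $p$ and $\lambda$ fixed, (10) gives
$$\partial\mathcal L/\partial t=-(12+16v+4v\bar v)/9 .$$
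Therefore
$$\mathcal L\le-c\tau^2-c\vartheta+C\vartheta(|\tau|+\vartheta)\le-c'\vartheta .$$
Positivity persists for small $\vartheta$. All entries of (7) except the first remain equalities. For the first, $j'$ is convex, so
$$\operatorname{avg}j'(\theta\tau)\ge j'(0)=(R_*)_{11}+\frac{2v-1}{8v}\ge(R_*)_{11}.$$
Thus $\operatorname{avg}R_{11}\le(1-\vartheta)(R_*)_{11}+C\vartheta^2$. Multiplying $\lambda$ by $1+C\vartheta^2$ restores (7) and keeps $\mathcal L\le-c\vartheta$. This proves Lemma 4.3 and completes the proof of Theorem 3.1. ∎
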